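# An Exact Efficiency Bound for Difference In Differences in Gaussian Panels with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic efficiency bound for a block treatment effect in a panel with two-way fixed effects, i.i.d. Gaussian errors, and a fixed number of weak factors. The numbers $N_0,T_0$ of control units and pre-treatment periods are comparable. The singular values $s_j$ of the factors are asymptotically distinct and of the same order as the operator norm of the noise, and each factor is imbalanced across groups or across periods. Suppose the $N_1\asymp T_1$ treated units and periods are vanishing shares of the panel, $N_1T_1\gg\sqrt{N_0T_0}$, and no factor lies exactly at the detection threshold of principal components. Then the variance bound is

$$\frac{\sigma^2}{N_1T_1}\prod_j\max\Big\{1,\frac{\sigma^4N_0T_0}{s_j^4}\Big\}.$$

A factor above the threshold costs nothing, and a factor below it can still be removed at the parametric rate. A log-determinant integral gives the bound when the treated shares stay positive. A de-noised, $K$-step version of Synthetic Difference In Differences is asymptotically normal and centered. Its limiting variance, and the limit of the variance estimate that treats its weights as fixed, approach the bound geometrically in $K$.

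## 1 Introduction

The Synthetic Difference In Differences (SDID) estimator of Arkhangelsky, Athey, Hirshberg, Imbens, and Wager [2019] combines synthetic control weights [Abadie, Diamond, and Hainmueller, 2010] with time weights to remove latent factors from a Difference In Differences (DID) comparison. Their Theorem 6 gives asymptotic normality, with variance $\sigma^2/(N_1T_1)$ under independent errors, and places no lower bound on factor strength. It does require $N_1T_1\ll\min(N_0,T_0)$. In that range, a factor too weak to be seen is also too weak to matter.

In this paper we study larger treated blocks. A factor with singular value below $\sigma(N_0T_0)^{1/4}$ leaves no outlier in the spectrum of the control data, and principal components do not recover it [Benaych-Georges and Nadakuditi, 2012]. Yet it can bias DID by a diverging number of standard errors. We ask whether weights that balance such a factor can be learned, and at what cost in variance.

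We answer both questions under the Gaussian weak-factor asymptotics of Assumptions 1 and 2. The effect remains estimable at the DID rate, and the best possible variance has a closed form. With small treated shares, for example, each factor at half the threshold multiplies the efficient standard error by four. Two features of SDID carry over as the number of steps in our estimator grows: separately chosen unit and time weights reach the bound, and the weights may be treated as fixed for inference.

Inference based on estimated factors requires singular values of larger order than the noise [Bai, 2009, Bai and Ng, 2021, Yan and Wainwright, 2024]. We use instead the scaling of Onatski [2012]. Zhu [2019] shows that at this scale a single missing entry cannot be estimated consistently in the worst case. He obtains the parametric rate for regressors with idiosyncratic variation, which a block treatment lacks. Armstrong, Weidner, and Zeleneev [2022] give bias-aware intervals that are valid at every factor strength. Alexopoulos [2026] adapts them to treatment effects and shows that the bias correction vanishes under common adoption. Our results are local rather than uniform in factor strength, and they determine the exact constant.

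Several tools are borrowed.

- Our recursion is the Chebyshev recursion for sample covariance matrices [Feldheim and Sodin, 2010], a linear form of approximate message passing [Donoho, Maleki, and Montanari, 2009].
- Arranging moments in a low-rank array goes back to Ho and Kalman [1966].
- Side information is known to remove detection thresholds in block models [Zhang, Moore, and Zdeborová, 2014].
- The lower bound integrates out a high-dimensional nuisance parameter, in the spirit of Chioda and Jansson [2009], and uses self-avoiding path sums [e.g., Hopkins and Steurer, 2017].
- The product in our formula is a product of squared unstable eigenvalues, familiar as a cost of stabilization in control [Braslavsky, Middleton, and Freudenberg, 2007].

## 2 Synthetic Panels with Weak Factors

There are $N_0+N_1$ units and $T_0+T_1$ periods, and $W_{it}=1\{i>N_0,\ t>T_0\}$.

**Assumption 1.** *$Y_{it}=\alpha_i+\beta_t+L_{it}+\tau W_{it}+\varepsilon_{it}$, with $\varepsilon_{it}$ i.i.d. $\mathcal N(0,\sigma^2)$. The deterministic matrix $L$ has rank $r\ge1$. So does $\Gamma$, its control, pre-treatment block with row and column means removed.*

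Under this assumption there are weights on the controls, summing to one, that reproduce the average treated row of $L$. Let $\omega^\star$ be the shortest such vector, and define $\lambda^\star$ likewise for periods. Weights may be negative. Write $\Gamma=U_N\operatorname{diag}(s_j)U_T'$ for the singular value decomposition, and set

$$\eta=(N_0T_0)^{1/4},\quad g=\sqrt{N_0/T_0},\quad d_j=\frac{s_j}{\sigma\eta},\quad u=\sqrt{N_0}\,U_N'\omega^\star,\quad v=\sqrt{T_0}\,U_T'\lambda^\star .$$

The detection threshold is $d_j=1$. The number $u_j$ is the standardized difference in mean loading $j$ between treated and control units, and $v_j$ is its analog across periods. Let

$$\pi_N=\frac{N_1}{N_0+N_1},\quad \pi_T=\frac{T_1}{T_0+T_1},\quad c_N^2=\frac1{N_0}+\frac1{N_1},\quad c_T^2=\frac1{T_0}+\frac1{T_1}.$$

The DID estimator $\hat\tau^{\rm did}$ has standard error $\mathrm{se}_0=\sigma c_Nc_T$.

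### 2.1 Weighting a De-noised Panel

Let $\hat\sigma^2$ be the residual variance from a two-way fixed effects regression on the control, pre-treatment block. Define:

- $Z$, the matrix of these residuals, divided by $\hat\sigma\eta$;
- $x$, each control unit's post-minus-pre change in mean outcome, centered across controls and divided by $\hat\sigma\eta c_T$;
- $y$, the treated-minus-control mean in each pre-treatment period, centered across those periods and divided by $\hat\sigma\eta c_N$.

Starting from $x_0=0$, $y_0=0$, $x_1=x$, $y_1=y$, iterate

$$x_{k+1}=Zy_k-g^{-1}x_{k-1},\qquad y_{k+1}=Z'x_k-g\,y_{k-1}. \tag{2.1}$$

Form an array indexed by $0\le j,k\le K$. Put $\hat M_{00}=\hat\tau^{\rm did}/(\hat\sigma\eta c_Nc_T)$, and otherwise

$$\hat M_{jk}=\begin{cases}x'x_{j+k},& j+k\text{ even},\\ x'x_{j+k}-g\,1\{j+k=1\},& j\text{ odd},\ k\text{ even},\\ y'y_{j+k}-g^{-1}1\{j+k=1\},& j\text{ even},\ k\text{ odd}.\end{cases}$$

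We apply SDID to this small panel, whose only treated cell is $(0,0)$. With $\zeta=(\pi_N\pi_T)^{1/4}\eta^{-3/2}$, let

$$\begin{aligned}\hat a&=\arg\min_{a:\,a_0=1}\ \sum_{k=1}^K(a'\hat M)_k^2+\zeta\Big\|\sum_k a_kx_k\Big\|^2,\\ \hat b&=\arg\min_{b:\,b_0=1}\ \sum_{j=1}^K(\hat Mb)_j^2+\zeta\Big\|\sum_k b_ky_k\Big\|^2,\end{aligned}\qquad \hat\tau_K=\hat\sigma\eta c_Nc_T\,\hat a'\hat M\hat b. \tag{2.2}$$

The implied weights on the original panel are $\hat\omega=\mathbf 1/N_0-c_N\sum_k\hat a_kx_k$ and $\hat\lambda=\mathbf 1/T_0-c_T\sum_k\hat b_ky_k$. The penalties in (2.2) are thus ordinary ridge penalties. If these weights were fixed, the weighted DID estimator would have estimated variance

$$\widehat{\rm se}_K^2=\hat\sigma^2\big(N_1^{-1}+\|\hat\omega\|^2\big)\big(T_1^{-1}+\|\hat\lambda\|^2\big).$$

## 3 The Estimator as a Bias Reduction Method

Put $S=\operatorname{diag}(d_j)$, $w=\sqrt{\pi_N}\,u$ and $l=\sqrt{\pi_T}\,v$. The bias of DID is $\eta\,w'Sl$ standard errors. Define

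$$x_k^\star=S^kw,\ \ y_k^\star=S^kl\quad(k\text{ even}),\qquad x_k^\star=S^kl,\ \ y_k^\star=S^kw\quad(k\text{ odd}).$$

The Appendix shows that, under our asymptotics and apart from the treatment effect in cell $(0,0)$,

$$\hat M_{jk}=M_{jk}+O_p(\eta^{-1}),\qquad M_{jk}=x_j^{\star\prime}Sy_k^\star. \tag{3.1}$$

Factors that are weak in $Y$ therefore dominate the noise in $\hat M$. With one factor, $M_{01}=d^2w^2$, $M_{10}=d^2l^2$ and $M_{11}=d^3wl$. A nonzero bias term $M_{00}=dwl$ then equals $M_{01}M_{10}/M_{11}$, whether or not $d>1$.

In general the remaining bias is $(\sum_j a_jx_j^\star)'S(\sum_k b_ky_k^\star)$. As in SDID, it is a product of two imbalances.

## 4 Formal Results

**Assumption 2.** *The rank $r$ is fixed, $N_0,T_0\to\infty$, and $g$ converges in $(0,\infty)$. The $d_j$ converge to distinct limits in $(0,\infty)$. For some choice of signs of the singular vectors, $(u,v)$ converges, with $u_j^2+v_j^2>0$ in the limit for every $j$. One of the following holds.*

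*(A) $\pi_N$ and $\pi_T$ have positive limits.*

*(B) $\pi_N,\pi_T\to0$, their ratio converges in $(0,\infty)$, $N_1T_1/\sqrt{N_0T_0}\to\infty$, and no $d_j$ tends to 1.*

Define the $2r\times2r$ and $2r\times2$ matrices

$$F=\begin{pmatrix}0&g^{-1/2}S^{-1}\\ g^{1/2}S^{-1}&0\end{pmatrix},\qquad B=\begin{pmatrix}w&0\\0&l\end{pmatrix},$$

and, at their limits,

$$V=\exp\Big\{\frac1{2\pi}\int_0^{2\pi}\log\det\big[(I-e^{i\vartheta}F)(I-e^{i\vartheta}F)^*+BB'\big]\,d\vartheta\Big\}. \tag{4.1}$$

Our two theorems show that $V\,\mathrm{se}_0^2$ is the efficiency bound.

**Theorem 1.** *Under Assumptions 1 and 2, for each fixed $K\ge2r$,*

$$(\hat\tau_K-\tau)/\mathrm{se}_0\Rightarrow\mathcal N(0,V_K),\qquad \widehat{\rm se}_K^2/\mathrm{se}_0^2\to_p\tilde V_K .$$

*The constants depend only on $K$ and the limits in Assumption 2. For some $\rho<1$, $|V_K-V|+|\tilde V_K-V|=O(\rho^K)$.*

**Theorem 2.** *Fix sample sizes and limits as in Assumption 2. Let $\tilde\tau$ be any sequence of estimators, which may use $\sigma$, $r$ and these limits. For every $\delta>0$ there are $c<\infty$ and a sequence of models satisfying Assumptions 1 and 2, with these limits, along which*

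$$\liminf\ \mathrm E\min\{(\tilde\tau-\tau)^2/\mathrm{se}_0^2,\ c\}\ge V-\delta .$$

The bound is a worst case over the features of $L$ that $(d,u,v)$ leaves free, including its singular vectors. It should be compared with the oracle SDID estimator that knows $\omega^\star$ and $\lambda^\star$. In the same units, the oracle has limiting variance $V^\star=(1+\|w\|^2)(1+\|l\|^2)$.

**Corollary 3.** *Under Assumption 2, with all quantities at their limits:*

1. *In case (B), $V=\prod_j\max(1,d_j^{-4})$. Hence $V=V^\star$ if and only if every factor is above the detection threshold.*
2. *In case (A), $V>V^\star$, and $V\to V^\star$ as $\min_jd_j\to\infty$.*
3. *If $r=1$, then $V=\frac12\big(\psi+\sqrt{\psi^2-4d^{-4}}\big)$, where $\psi=V^\star+(gw^2+l^2/g)d^{-2}+d^{-4}$.*

## 5 Large-Sample Inference

Arkhangelsky et al. [2019] treat the weights as fixed in a regime where learning them costs nothing to first order. Here it can account for most of the variance. That cost appears in the norms of the learned weights, and Theorem 1 immediately gives the following.

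**Corollary 4.** *Under Assumptions 1 and 2, for $K\ge2r$, the normal interval centered at $\hat\tau_K$ with standard error $\widehat{\rm se}_K$ has limiting coverage within $O(\rho^K)$ of its nominal level.*

## 6 Conclusion

Under Assumptions 1 and 2, factors that principal components cannot recover can be balanced at the parametric rate, and (4.1) is the exact cost. The results are not uniform as a factor's strength or imbalance tends to zero, or as two strengths merge. We have not treated non-Gaussian or serially correlated errors, or strong factors other than the fixed effects.

## References

A. Abadie, A. Diamond, and J. Hainmueller. Synthetic control methods for comparative case studies. *Journal of the American Statistical Association*, 2010.

A. Alexopoulos. Bias-robust causal inference for panel data. arXiv:2608.09837, 2026.

D. Arkhangelsky, S. Athey, D. Hirshberg, G. Imbens, and S. Wager. Synthetic difference in differences. NBER Working Paper 25532, 2019.

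T. Armstrong, M. Weidner, and A. Zeleneev. Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639, 2022.

J. Bai. Panel data models with interactive fixed effects. *Econometrica*, 2009.

J. Bai and S. Ng. Matrix completion, counterfactuals, and factor analysis of missing data. *Journal of the American Statistical Association*, 2021.

F. Benaych-Georges and R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 2012.

A. Bloemendal and B. Virág. Limits of spiked random matrices II. *Annals of Probability*, 2016.

J. Braslavsky, R. Middleton, and J. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Transactions on Automatic Control*, 2007.

L. Chioda and M. Jansson. Optimal invariant inference when the number of instruments is large. *Econometric Theory*, 2009.

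D. Donoho, A. Maleki, and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.

O. Feldheim and S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geometric and Functional Analysis*, 2010.

R. Gill and B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

B. Ho and R. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 1966.

S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples. *FOCS*, 2017.

A. Onatski. Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics*, 2012.

Y. Yan and M. Wainwright. Entrywise inference for missing panel data. arXiv:2401.13665, 2024.

P. Zhang, C. Moore, and L. Zdeborová. Phase transitions in semisupervised clustering of sparse networks. *Physical Review E*, 2014.

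K. Zhou, J. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

Y. Zhu. How well can we learn large factor models without assuming strong factors? arXiv:1910.10382, 2019.

## 7 Appendix

**Notation.** Set $\sigma=1$. Norms are Euclidean or Frobenius unless stated otherwise. We identify a sequence with its generating function in $z$ and give it the $\ell^2$ norm. Error terms in power series are coefficientwise. Write $\operatorname{sym}A=(A+A')/2$ and $p\odot q=pq'+qp'$. The *dilation* of $A$ is $\left(\begin{smallmatrix}0&A\\A'&0\end{smallmatrix}\right)$.

Let $\chi=1$ in case (A) and $\chi=(\pi_N\pi_T)^{1/4}$ in case (B). Then $\chi\to\chi_\infty\in\{0,1\}$, $\chi^2\eta\to\infty$, and $\bar B=B/\chi$ converges.

### 7.1 Canonical Form

Let the first column of $O_N$ be the treated-minus-control mean contrast divided by $c_N$. Let its other columns be an orthonormal basis of the contrasts among controls. Define $O_T$ likewise. The $N_0\times T_0$ matrix $\mathbf Y=O_N'YO_T$ is free of the fixed effects and has standard Gaussian noise $E$. In these bases,

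$$\mathbf Y=\hat\sigma\eta\begin{pmatrix}\hat M_{00}&y'\\x&Z\end{pmatrix}.$$

Let $e$ and $f$ be the first row and column directions, which we call the *border*. The columns of $U_N$ and $U_T$ give $2r$ *interior* directions. Together these $2r+2$ directions span the *core*, and each is of row type or column type.

Let $\iota$ be the inclusion of the border, and let $\Pi$ extract the interior coordinates. Let $\Lambda$ multiply row-type coordinates by $g^{-1/2}$ and column-type coordinates by $g^{1/2}$. With $H$ the dilation of $S$, put

$$C=(B\ \ I),\qquad \bar C=(\bar B\ \ I),\qquad F=\Lambda^{1/2}H^{-1}\Lambda^{-1/2},\qquad \Phi(z)=\begin{pmatrix}I_2\\ z(F-z)^{-1}B\end{pmatrix}.$$

This $F$ agrees with that of Section 4. By the balancing property of $\omega^\star$ and $\lambda^\star$, the dilation of $\mathrm E\mathbf Y/\eta$ is supported on the core, where it equals

$$\mathbf H=C'HC+\frac{\tau}{\eta c_Nc_T}\,e\odot f. \tag{7.1}$$

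A sequence of symmetric matrices is *alternating* if its even terms link only opposite types and its odd terms only equal types.

### 7.2 A Control Problem and the Proof of Corollary 3

In this subsection all parameters are at their limits. Let $\Omega=\operatorname{diag}(I_2,\chi_\infty I_{2r})$. Let $\mathcal M$ be the set of square-summable sequences $p_k=(\mathsf a_k,\xi_k)\in\mathbb R^2\times\mathbb R^{2r}$ with

$$\xi_k=F\xi_{k-1}-\bar B\mathsf a_k,\qquad \xi_{-1}=0. \tag{7.2}$$

Equivalently, $\bar Cp_k=F\Pi p_{k-1}$ with $p_{-1}=0$.

**Lemma 5.** *There is a $(2r+2)\times2$ matrix $\Theta(z)$, analytic near the closed unit disc and with a polynomial left inverse, such that $\mathcal M=\Theta\ell^2$. Its border block is $I_2$ at $z=0$. On the unit circle, $\Theta^*\Omega\Theta=R$ for a constant diagonal matrix $R\succeq I$ with $\det R=V$.*

*Proof.* The eigenvalues $\pm1/d_j$ of $F$ are simple. No left eigenvector annihilates $\bar B$, because $(u_j,v_j)\ne0$. Hence $(F,\bar B)$ is controllable.

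We use the Riccati theorem [Zhou, Doyle, and Glover, 1996, Chapter 21]. For a controllable pair, if $\chi_\infty>0$ or $F$ has no eigenvalue of modulus one, the equations

$$\Sigma=\chi_\infty I+F'\Sigma F-J'RJ,\qquad R=I+\bar B'\Sigma\bar B,\qquad J=R^{-1}\bar B'\Sigma F$$

have a unique symmetric solution for which $F_c=F-\bar BJ$ has spectral radius below one. This solution is positive semidefinite. Changing the sign of the column-type coordinates gives another such solution. Thus $\Sigma$ is block diagonal, $R$ is diagonal, and $J$ and $F_c$ exchange types.

Put $\nu_k=\mathsf a_k-J\xi_{k-1}$. Then $\xi_k=F_c\xi_{k-1}-\bar B\nu_k$, so $p\mapsto\nu$ is a bijection from $\mathcal M$ to $\ell^2$. Its inverse is multiplication by

$$\Theta(z)=\begin{pmatrix}I-zJ(I-zF_c)^{-1}\bar B\\-(I-zF_c)^{-1}\bar B\end{pmatrix}.$$

Completing the square gives

$$\|\mathsf a_k\|^2+\xi_k'\Sigma\xi_k=\nu_k'R\nu_k+\xi_{k-1}'(\Sigma-\chi_\infty I)\xi_{k-1}.$$

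Summing yields $\|\Omega\Theta\nu\|^2=\sum_k\nu_k'R\nu_k$ for every $\nu$. Hence $\Theta^*\Omega\Theta=R$ on the circle.

The border block $\Theta_b$ has determinant $\det(I-zF)/\det(I-zF_c)$. The interior block equals $-(I-zF)^{-1}\bar B\Theta_b$. Taking determinants, we find on the circle that

$$\det R\ |\det(I-zF_c)|^2=\det\big[(I-zF)(I-zF)^*+\chi_\infty\bar B\bar B'\big].$$

Now $\det(I-zF_c)$ has no zeros in the closed disc and equals one at zero. Averaging logarithms over the circle gives $\det R=V$. ∎

Write $p^\infty,q^\infty$ for the columns of $\Theta$. Their coefficients alternate in type. For complex vectors, $\frac12\|p\odot q\|^2=\|p\|^2\|q\|^2+|p^*q|^2$. Parseval's identity therefore gives

$$\tfrac12\|\Omega p^\infty\odot\Omega q^\infty\|^2=V. \tag{7.3}$$

*Proof of Corollary 3.* In case (B), $B=0$ and $\det(I-zF)=\prod_j(1-z^2/d_j^2)$, so Jensen's formula gives part 1.

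In case (A), $\Sigma\succeq I$, and so $\Sigma=I+F'(\Sigma^{-1}+BB')^{-1}F\succ I$. Since $B\ne0$, we get $V=\det(I+B'\Sigma B)>\det(I+B'B)=V^\star$. Letting $F\to0$ in (4.1) gives the limit in part 2.

For $r=1$ the determinant in (4.1) is $\psi-2d^{-2}\cos2\vartheta$. Its geometric mean is the expression in part 3. ∎

### 7.3 The Noise

Let $\hat E$ be the dilation of $E/\eta$. Define the formal power series

$$G_E(z)=\sum_kG_{E,k}z^k=(I-z\hat E+z^2\Lambda^2)^{-1}.$$

**Lemma 6.** *(a) The compression of $G_E$ to the core is $I+\eta^{-1}z\Lambda^{1/2}\Xi(z)\Lambda^{1/2}$. Here $\Xi$ is alternating and converges in finite-dimensional distributions to a centered Gaussian sequence. For finitely supported alternating $A$, the limit of $\frac12\sum_k\langle A_k,\Xi_k\rangle$ has variance $\frac12\|A\|^2$.*

*(b) Let $p_0,\dots,p_K$ be core vectors, of row type for even $k$ and column type for odd $k$. Then*

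$$\Big\|\sum_kG_{E,k}p_k\Big\|^2\to_p\sum_{k\ \rm even}\|p_k\|^2+g\sum_{k\ \rm odd}\|p_k\|^2.$$

*With the types exchanged, $g$ is replaced by $1/g$.*

*Proof.* We use block tridiagonalization, as in Bloemendal and Virág [2016]. Let $P_0,Q_0$ be the row and column frames of the core. Given orthonormal frames up to index $k$, set $E_k^0=P_k'EQ_k$. Write the part of $EQ_k$ orthogonal to $P_0,\dots,P_k$ in polar form as $P_{k+1}E_k^+$. Write the part of $E'P_k$ orthogonal to $Q_0,\dots,Q_k$ as $Q_{k+1}E_k^-$. Then

$$EQ_k=P_{k-1}E_{k-1}^-+P_kE_k^0+P_{k+1}E_k^+ .$$

At each step the unexplored compression of $E$ is standard Gaussian given the past. Hence all blocks are independent and $E_k^0$ is standard Gaussian. The matrices $(E_k^+)^2$ and $(E_k^-)^2$ are Wishart with $N_0-O(1)$ and $T_0-O(1)$ degrees of freedom. It follows that $2(E_k^+-\sqrt{N_0}I)$ and $2(E_k^--\sqrt{T_0}I)$ converge to symmetric Gaussian matrices, with variance one off the diagonal and two on it.

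First replace the blocks by $0$, $\sqrt{N_0}I$ and $\sqrt{T_0}I$. For the resulting series $G^0$, induction gives

$$(G_k^0P_0,\ G_k^0Q_0)=\begin{cases}(P_k,\ Q_k),&k\text{ even},\\(g^{-1/2}Q_k,\ g^{1/2}P_k),&k\text{ odd}.\end{cases}$$

Each coefficient involves finitely many blocks, and the replacement changes their contribution to $\hat E$ by $O_p(\eta^{-1})$. This proves (b) and gives the leading term in (a).

The first-order term is $zG^0(\delta\hat E)G^0$, where $\delta\hat E$ is that change. Only equal or adjacent blocks interact. Up to $O_p(\eta^{-1})$, the matrix $\Xi_{2k}$ is therefore the dilation of $E_k^0$ or of its transpose. The two diagonal blocks of $\Xi_{2k+1}$ are $2(E_k^+-\sqrt{N_0}I)$ and $2(E_k^--\sqrt{T_0}I)$, in some order. This proves (a). ∎

### 7.4 Proof of Theorem 1

The estimator is equivariant in $\tau$, so take $\tau=0$. Since $\|\Gamma\|^2=O(\eta^2)$, we have $\hat\sigma=1+O_p(\eta^{-2})$. The operator norm of $\mathbf Y/\eta$ is $O_p(1)$. Replacing $\hat\sigma$ by 1 thus changes $\hat M$, $x_k$ and $y_k$ by $O_p(\eta^{-2})$, and we do so.

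**Expansion.** Define $G$ like $G_E$, with $\mathbf Y$ in place of $E$. Block inversion and (2.1) show that the border block of $G$ has inverse $I-z\hat\mu(z)$. The symmetric matrix $\hat\mu_{j+k}$ contains $\hat M_{jk}$ in position $(e,f)$, $(f,f)$ or $(e,e)$, according to the three cases in its definition. The columns of $G\iota(I-z\hat\mu)$ are

$$e+zy_1+z^2x_2+z^3y_3+\cdots\qquad\text{and}\qquad f+zx_1+z^2y_2+z^3x_3+\cdots .$$

By $G=G_E+zG_E\mathbf HG$ and Lemma 6, the compression of $G$ to the core has inverse

$$I-z\big(\mathbf H+\eta^{-1}\Lambda^{1/2}\Xi\Lambda^{1/2}\big)+O_p(\eta^{-2}).$$

Taking the Schur complement onto the border and linearizing gives

$$\hat\mu(z)=\sum_kz^kB'H^{k+1}B+\eta^{-1}\Lambda^{1/2}\Phi'\Xi\Phi\Lambda^{1/2}+O_p(\eta^{-2}),$$

which proves (3.1). The same resolvent identity gives $G\iota(I-z\hat\mu)=G_E\Lambda^{-1/2}\Phi\Lambda^{1/2}+o_p(1)$.

Associate border sequences with $a$ and $b$. For even $k$, put $\mathsf a_k=a_ke$ and $\mathsf b_k=b_kf$. For odd $k$, put $\mathsf a_k=g^{1/2}a_kf$ and $\mathsf b_k=g^{-1/2}b_ke$. Let $[z^k]$ extract a coefficient. Uniformly over bounded $a,b$ with $a_0=b_0=1$,

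$$\eta\,a'(\hat M-M)b=[z^0]\,\big(\Phi(z)\mathsf a(1/z)\big)'\,\Xi(z)\,\big(\Phi(z)\mathsf b(1/z)\big)+o_p(1), \tag{7.4}$$

$$1+\Big\|\sum_ka_kx_k\Big\|^2=\sum_{k\ge0}\big\|[z^{-k}]\Phi(z)\mathsf a(1/z)\big\|^2+o_p(1). \tag{7.5}$$

The analog of (7.5) holds for $b$. The limiting quadratic form in (7.5) is at least $\|\mathsf a\|^2$, so it is positive definite.

**Balance.** Call $a$ *balanced* if $\sum_ka_kx_k^\star/\chi=0$, or equivalently $\sum_kF^{-k}\bar B\mathsf a_k=0$. In that case the positive powers of $z$ in $\Phi(z)\mathsf a(1/z)$ vanish. The coefficient of $z^{-k}$ is $(\mathsf a_k,\chi\xi_k)$, where $\xi$ solves (7.2) and $\xi_K=0$.

The limiting $d_j$ are distinct, $(u_j,v_j)\neq0$, and $K\ge2r$. A Vandermonde argument shows that the limits of $x_k^\star/\chi$, $1\le k\le K$, span $\mathbb R^r$. So do those of $y_k^\star/\chi$. Let $a^K$ minimize the limit of (7.5) among vectors with $a_0=1$ that are balanced in the limit. By spanning, $a^K$ is a limit of exactly balanced vectors with $a_0=1$.

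Compare $\hat a$ with these vectors in (2.2), using $\eta^{-2}\ll\zeta$. This shows that $\hat a=O_p(1)$ and that its value of (7.5) is at most that of $a^K$ plus $o_p(1)$. It also shows that its squared fitting error is $O_p(\zeta)$. By (3.1) and spanning,

$$\Big\|\sum_k\hat a_kx_k^\star/\chi\Big\|=O_p(\sqrt\zeta/\chi^2)=o_p(1).$$

Strict convexity gives $\hat a\to_pa^K$. The same argument applies to $\hat b$. The bias is a product of the two imbalances, so

$$\eta\,\hat a'M\hat b=O_p(\eta\zeta/\chi^2)=o_p(1).$$

Let $p^K,q^K\in\mathcal M$ correspond to $a^K,b^K$. Then (7.4), (7.5) and Lemma 6 give the two limits in the theorem, with

$$V_K=\tfrac12\|\Omega p^K\odot\Omega q^K\|^2,\qquad \tilde V_K=\|\Omega p^K\|^2\|\Omega q^K\|^2 .$$

**Large $K$.** Write $p^K=\Theta\nu$. Then $\nu_0=e$, $\nu_k=0$ for $k>K$, and $\|\Omega p^K\|^2=\sum_k\nu_k'R\nu_k$.

One feasible sequence follows $p^\infty$ through step $K-2r$ and then steers $\xi$ to zero. This is possible by controllability. It can respect the alternation of types, because (7.2) decouples into two parity classes. Since $p^\infty$ decays geometrically, the excess cost of this sequence over $e'Re$ is geometrically small in $K$.

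The same bound holds for the minimizer, so $\sum_{k\ge1}\|\nu_k\|$ is geometrically small. Thus $p^K\to p^\infty$ uniformly on the circle at a geometric rate, and likewise $q^K\to q^\infty$. Lemma 5 and (7.3) finish the proof. ∎

### 7.5 Proof of Theorem 2

We put a prior on the factors. Give each row or column $i$ of $\mathbf Y$ a vector $\phi_i\in\mathbb R^{2r+2}$. The first row and column receive $e$ and $f$. The other rows and columns, which we call *ordinary*, receive independent $\mathcal N(0,I_r/N_0)$ and $\mathcal N(0,I_r/T_0)$ vectors in the interior coordinates of their own type. Let

$$\mathbf Y_{ij}=\eta\,\phi_i'\mathbf H\phi_j+E_{ij},$$

with $\mathbf H$ as in (7.1), where $S$ need not be diagonal.

Given $\phi$, let the original panel have mean $O_N\mathrm E[\mathbf Y\mid\phi]O_T'$. Almost surely this is a model satisfying Assumption 1, for suitable fixed effects. The data other than $\mathbf Y$ are independent noise.

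The next lemma bounds the Fisher information after $\phi$ is integrated out. For $2r\times(2r+2)$ matrices $m_1,m_2,\dots$, put

$$\mathcal S(m)=\operatorname{sym}\Big\{(zC'-\Pi'F')\sum_{k\ge1}m_kz^{k-1}\Big\}.$$

**Lemma 7.** *Let $\mathbf H$ depend smoothly on a scalar $h$, with $\eta\,\partial_h\mathbf H=\Delta$. Suppose $H,F,B,g$ and $1/g$ are bounded. For every $m$, the Fisher information $\mathcal I$ of $\mathbf Y$ satisfies*

$$\sqrt{\mathcal I}\le\|\Delta+\mathcal S(m)\|/\sqrt2+O(\eta^{-1})\sum_kk\|m_k\| .$$

*Proof.* A *path* $\gamma=(i_0,\dots,i_k)$ alternates between rows and columns and has ordinary intermediate vertices. Its vertices are distinct, except that $i_0=i_k$ is allowed at the border. Let $E_\gamma$ be the product of the noise entries along $\gamma$, with $E_{ij}^2-1$ in place of $E_{ij}^2$ for a closed path of length two. Define

$$X_k=\eta^{1-k}\sum_{\gamma\text{ of length }k}E_\gamma\,\phi_{i_0}\phi_{i_k}',\qquad \tilde X_k=\Lambda^{-1/2}X_k\Lambda^{-1/2}.$$

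The $E_\gamma$ are orthogonal, apart from reversal of a path. The number of paths with given endpoints is at most $\eta^{2k-2}$ times $1/g$, $1$ or $g$, according as the endpoints are two rows, one of each type, or two columns. Also $\sum_i\mathrm E\phi_i\phi_i'\preceq I$. Hence, for symmetric $A_k$,

$$\mathrm E\Big(\tfrac12\sum_{k\ge0}\langle A_k,\tilde X_{k+1}\rangle\Big)^2\le\tfrac12\|A\|^2. \tag{7.6}$$

The score of $(\mathbf Y,\phi)$ is $\frac12\langle\Delta,\tilde X_1\rangle$. The score of $\mathbf Y$ is its conditional mean given $\mathbf Y$.

Fix a path with $i_0$ ordinary, and let $\gamma^-$ omit its first edge. Integrate $E_\gamma\phi_{i_k}'$ by parts in $\phi_{i_0}$, holding $\mathbf Y$ and the other $\phi_i$ fixed. The gradient of the log joint density is

$$-\eta^2\Lambda^{-2}\Pi\phi_{i_0}+\eta HC\sum_jE_{i_0j}\phi_j,$$

where $j$ ranges over vertices of the opposite type. The gradient of $E_\gamma$ is $-\eta HC\phi_{i_1}E_{\gamma^-}$. Summing over these paths and multiplying by $\eta^{-1-k}$ shows that

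$$-\Lambda^{-2}\Pi X_k+HC\,\eta^{-k}\sum_{\gamma,j}\big(E_{i_0j}E_\gamma-1\{j=i_1\}E_{\gamma^-}\big)\phi_j\phi_{i_k}'$$

has mean zero given $\mathbf Y$.

In the last sum, the terms where $j$ is not an ordinary vertex of $\gamma$ make up exactly $\eta^kX_{k+1}$. In each remaining term, the noise factor is a Hermite monomial in $E$ with variance at most two. Each such monomial occurs at most $2(k+1)$ times. Over these terms, $\sum\mathrm E\|\phi_j\|^2\|\phi_{i_k}\|^2=O(k\eta^{2k-2})$. Their total contribution therefore has $L^2$ norm $O(k/\eta)$, uniformly in $k$.

Since $\Lambda^{-1/2}H^{-1}\Lambda^{-3/2}=F$, we conclude that

$$C\tilde X_{k+1}-F\Pi\tilde X_k+O_{L^2}(k/\eta)$$

has mean zero given $\mathbf Y$. Add half its inner product with $m_k$, for every $k$, to the score of $(\mathbf Y,\phi)$. The conditional mean is unchanged, and conditioning contracts $L^2$ norms. Apply (7.6) with $A=\Delta+\mathcal S(m)$. ∎

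**Reduction in case (B).** We hold the parameters of the factors with $d_j>1$ fixed and reveal their coordinates of $\phi$ to the estimator. Subtracting their contribution leaves the same model with the remaining factors, and the same $V$ by Corollary 3. If no factor remains, we have a Gaussian location problem with information $1=1/V$. In case (B) we may therefore assume that all $d_j<1$.

**A least favorable direction.** Work at the limiting parameters, and define $\bar{\mathcal S}$ and $\bar\Phi$ with $\bar B$ in place of $B$. Let $\mathcal K$ consist of the sequences $\operatorname{sym}(\bar C'm_0)+\bar{\mathcal S}(m)$ with $m$ finitely supported.

A symmetric square-summable $A$ is orthogonal to $\mathcal K$ exactly when its columns lie in $\mathcal M$. By symmetry and the left inverse in Lemma 5, it then has the form $A=\Theta D\Theta'$ with $D$ square-summable. Since $\Theta^*\Omega\Theta=R$,

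$$\langle\Omega p^\infty\odot\Omega q^\infty,\ A\rangle=2R_{11}R_{22}D_{12}(0)=V\langle e\odot f,\ A_0\rangle .$$

Therefore

$$\Psi:=V^{-1}\,\Omega p^\infty\odot\Omega q^\infty-e\odot f\ \in\ \overline{\mathcal K},\qquad \tfrac12\|e\odot f+\Psi\|^2=1/V, \tag{7.7}$$

where the second statement is (7.3).

The sequence $\Psi$ is alternating, and projection onto alternating sequences preserves $\mathcal K$. We may thus restrict $\Delta_0=\operatorname{sym}(\bar C'm_0)$ to have $m_0$ exchanging types.

Every such $\Delta_0$ is a directional derivative of $\bar C'H\bar C$ in $(S,\bar B)$. Indeed, write $m_0=m^{(1)}\bar C+(m^{(2)}\ \ 0)$, and take $\dot H=\operatorname{sym}m^{(1)}$ and $\dot{\bar B}=H^{-1}m^{(2)}/2$.

Move $(S,\bar B)$ from its limit by $h/(\chi^2\eta)$ times this direction, and set $\tau=hc_Nc_T$. With $D_\chi=\operatorname{diag}(\chi I_2,I_{2r})$, we get

$$\Delta=e\odot f+\chi^{-2}D_\chi\big(\Delta_0+o(1)\big)D_\chi$$

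uniformly for bounded $h$. We claim that for any $\delta'>0$, the direction can be chosen so that, uniformly for bounded $h$,

$$\mathcal I\le1/V+\delta'+o(1). \tag{7.8}$$

In case (A), $\chi=1$. Approximate $\Psi$ by an element of $\mathcal K$ and apply Lemma 7 and (7.7).

In case (B), all eigenvalues of $F$ lie outside the closed disc, so $\bar\Phi$ is analytic there. Direct multiplication gives

$$\bar\Phi'(z\bar C'-\Pi'F')=0,\qquad I-\iota\Phi'=(zC'-\Pi'F')(z-F')^{-1}\Pi .$$

By the first identity, the bounded map $A\mapsto\iota\bar\Phi'A\bar\Phi\iota'$ annihilates every $\bar{\mathcal S}(m)$. It fixes $\Psi$, which is supported on the border because $\chi_\infty=0$. The image of $\mathcal K$ is finite-dimensional and hence closed. By (7.7) we can choose $\Delta_0$ with $\iota\bar\Phi'\Delta_0\bar\Phi\iota'=\Psi$.

By the second identity,

$$\iota\Phi'\Delta\Phi\iota'-\Delta=-\operatorname{sym}\{(I-\iota\Phi')\Delta(I+\iota\Phi')'\}=\mathcal S(m),$$

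with $\|m_k\|=O(\chi^{-2}\rho_1^k)$ for some $\rho_1<1$. Since $D_\chi\Phi=\chi\bar\Phi$, we have $\Delta+\mathcal S(m)\to e\odot f+\Psi$ in $\ell^2$. The remainder in Lemma 7 is $O(1/(\chi^2\eta))=o(1)$. This proves (7.8).

**Conclusion of the proof.** Give $h=\tau/\mathrm{se}_0$ the density $c_0^{-1}\cos^2\{\pi h/(2c_0)\}$ on $[-c_0,c_0]$. The van Trees inequality [Gill and Levit, 1995] bounds the Bayes mean squared error of any estimator of $h$ below by

$$\big(\sup_h\mathcal I+\pi^2/c_0^2\big)^{-1}.$$

Apply this to $\tilde\tau/\mathrm{se}_0$ clipped to $[-c_0,c_0]$. Its squared error is at most $\min\{(\tilde\tau-\tau)^2/\mathrm{se}_0^2,\ 4c_0^2\}$. For small $\delta'$ and large $c_0$, the Bayes risk under this truncated loss is therefore at least $V-\delta-o(1)$.

Under the prior, $\sum_i\phi_i\phi_i'\to_pI$ and $h/(\chi^2\eta)\to0$. Since the limiting $d_j$ are distinct, the realized $(d,u,v)$ lies, up to signs, in a shrinking neighborhood of its prescribed limit with probability tending to one. The loss is bounded. For each sample size, some model in that neighborhood therefore has risk at least $V-\delta-o(1)$. These models form the required sequence, with $c=4c_0^2$. ∎
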